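\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tg}{\widetilde g}
\newcommand{\eins}{\mathbf{1}}

\begin{document}

\begin{center}
\LARGE On Optimal Rates for Surrogate Models\\
in Transport Distances of Every Order
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A simulator $g$ with $d$ random inputs and smoothness $s\ge1$ may be run $n$
times, at points chosen sequentially and at random. We ask how closely a
surrogate built from these runs can be coupled to the true outcome in $L_r$.
This distance controls the moments up to order $r$. For scalar outcomes we find
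the minimax exponent for all $s\ge 1$, $d\ge1$ and $0<r<\infty$, with no
assumption on the output law or on the critical points of $g$. If $s>d$, no
method beats the interpolation rate $n^{-s/d}$. If $s<d$, there are four
regimes. In particular, the exact order is $n^{-1/2-s/(2d)}$ for
$1\le r\le 2d/(d-s)$ and $n^{-s/d-1/r}$ for larger $r$. For outcomes with $k$
components, such as images, the interpolation exponent can be improved if and
only if $sk<d$. The main upper bound uses control variates of minimal weighted
total variation. The lower bounds use smooth staircases of Whitney's type.
\end{abstract}

\section{Introduction}

Consider a costly computer experiment with random input $U$ and outcome
$X=g(U)$. From $n$ runs of $g$ one wants to construct a cheap random variable
$Y_n$ that can be simulated in place of $X$. Steland \cite{St} asked when the
moments of such a surrogate are close to the true ones. He assumes that the
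difference of the two variables tends to zero in probability and uses uniform
integrability to pass to convergence in $L_r$. This leaves open how small the
error can be made and how the surrogate should be built.

Moments depend only on laws. Hence $X$ and $Y_n$ need not be computed from the
same input, and the relevant error is $\|X-Y_n\|_r$ under the best coupling. We
determine the smallest worst-case order of this error that any method can
achieve. Section~2 treats scalar outcomes and Section~3 random fields.
Section~4 discusses neural networks and kriging and contains the remaining
proofs.

\section{Optimal rates for random variables}

\subsection{Couplings, methods and known rates}

Let $U$ be uniform on $[0,1]^d$, let $\lambda$ be Lebesgue measure, and fix
$s\ge1$. Write $s=s_0+\sigma$ with $s_0$ an integer and $0<\sigma\le1$. The
class $\calH$ consists of all $g:[0,1]^d\to\R$ whose partial derivatives of
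orders $0,\dots,s_0$ are bounded by $1$ and whose derivatives of order $s_0$ are
$\sigma$-H\"older with constant $1$. Let $\mu_g$ be the law of $g(U)$. For
$0<r<\infty$ put
\[
 W_r(\mu,\nu)=\inf\{(E|X-Y|^r)^{1/r}: X\sim\mu,\ Y\sim\nu\}.
\]
Then $W_r^{\min(r,1)}$ is a metric. Simultaneously for all centers $a$, it
bounds $|\,\|X-a\|_r-\|Y-a\|_r|$ if $r\ge1$, and $|E|X-a|^r-E|Y-a|^r|$ if
$r\le1$.

A \emph{method} evaluates $g$ at no more than $n$ points and returns a law
$\nu$, the law of $Y_n$. Each point, and $\nu$, may depend measurably on the
values seen so far and on independent random numbers. Only evaluations of $g$
are counted. The minimax error is
\[
 R_n(r)=\inf_{\text{methods}}\ \sup_{g\in\calH}\
        \bigl(E\,W_r^r(\mu_g,\nu)\bigr)^{1/r}.
\]
It is nondecreasing in $r$. The symbols $\lesssim$ and $\asymp$ hide constants
that depend only on $s,d,r$ and the output dimension, and $n$ is assumed large.

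Two upper bounds are known. Simulating from an interpolant of $g$ gives
$R_n(r)\lesssim n^{-s/d}$, see Sagiv \cite{Sa}. Alternatively one may use the
raw data. If $\mu$ lives on a subset of $\R^k$ of diameter at most $1$ and
$\widehat\mu_l$ is the empirical law of $l$ independent draws, then by
\cite[Theorem 1]{FG}
\begin{equation}\label{FG}
 E\,W_r^r(\mu,\widehat\mu_l)\lesssim l^{-\min(r/k,\,1/2)},
\end{equation}
with an additional factor $\log(1+l)$ if $r=k/2$.

For the mean of $X$, Bakhvalov \cite{Ba} showed that the optimal randomized rate
is $n^{-s/d-1/2}$. Blanchet, Chen, Lu and Ying \cite{BCLY} obtained minimax
rates for single higher moments over Sobolev classes. Surrogates have also been
used to estimate densities \cite{DFK,DFS} and single quantiles \cite{CGI}, and
multilevel methods to estimate distribution functions \cite{GNR}. The rates in
these latter works need a regular output density or a nonvanishing gradient. We
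are not aware of an earlier determination of $R_n(r)$.

\subsection{The minimax error}

\begin{theorem}\label{ThA}
If $s>d$, then $R_n(r)\asymp n^{-s/d}$ for all $0<r<\infty$. If $1\le s<d$ and
$r^*=2d/(d-s)$, then
\begin{itemize}
\item[(i)] $R_n(r)\asymp n^{-1}$ for $0<r<1/2$;
\item[(ii)] $R_n(r)\asymp n^{-s/d-(d-s)/(2rd)}$ for $1/2<r\le1$;
\item[(iii)] $R_n(r)\asymp n^{-1/2-s/(2d)}$ for $1\le r\le r^*$;
\item[(iv)] $R_n(r)\asymp n^{-s/d-1/r}$ for $r^*\le r<\infty$.
\end{itemize}
In the remaining cases ($s=d$, or $s<d$ and $r=1/2$) the order is $n^{-1}$ up to
logarithmic factors. Two rounds of evaluations suffice for all upper bounds.
\end{theorem}

For example, let $d=4$ and $s=2$. Interpolation has error $n^{-1/2}$, and so have
the raw data for $r=1$. The best combination of the two has error $n^{-3/4}$,
for every order $1\le r\le4$. For $r>4$ the rate is limited by a single
undetected bump of $g$. With $d=4$ and $s=5$, in contrast, no combination
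improves on interpolation, although the mean can still be found with an error
smaller by a factor $\sqrt n$.

The difficult upper bounds are those for $r>1$. There a small error in mass is
expensive if it occurs at a level where the output density is small. The usual
control variate for $\eins(g\le t)$ is the same indicator with $g$ replaced by an
interpolant. Its variance can be large at such levels, because the interpolant
may put mass where $g$ has none. We instead choose, for each level, a control
variate of nearly minimal weighted total variation. The variance is then
controlled by the unknown output density at that very level.

\subsection{Proof}

We first fix an interpolant. Cut $[0,1]^d$ into $m=h^{-d}$ closed cubes $Q$ of
side $h$, called cells. Functions may be defined separately on each cell. In
each cell evaluate $g$ on a scaled copy of a fixed unisolvent set for polynomials
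of degree $s_0$, round the values to multiples of $h^s$, and interpolate. By
Taylor's formula the resulting piecewise polynomial $\tg$ satisfies
\begin{equation}\label{interp}
 |g-\tg|\le\eps,\qquad |\partial_i(g-\tg)|\le\eps/h\ \text{ a.e.},
 \qquad \eps=C_0h^s,
\end{equation}
with $C_0=C_0(s,d)\ge1$. This takes $O(m)$ evaluations. Because of the rounding
only finitely many $\tg$ can occur, so every choice made as a function of $\tg$
is measurable.

Let $\eta=\eps/m$ and $t_j=j\eta$. We use the levels $-K\le j<K$, where
$t_K>1$. Let $\chi_j$ equal $1$ on $(-\infty,t_j]$ and $0$ on
$[t_{j+1},\infty)$, and be linear in between. Call $\psi:[0,1]^d\to[0,1]$
\emph{$j$-admissible} if it is Lipschitz on each cell and
\[
 \psi=1\ \text{ on }\{\tg<t_j-\eps\},\qquad
 \psi=0\ \text{ on }\{\tg>t_{j+1}+\eps\}.
\]
Thus $\psi$ is free only on $D_j=\{t_j-\eps\le\tg\le t_{j+1}+\eps\}$. By
\eqref{interp}, $\chi_j\circ g$ is $j$-admissible. With derivatives taken inside
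the cells, define
\[
 \calE(\psi)=\sum_{i=1}^d\int
   \frac{|\partial_i\psi|}{|\partial_i\tg|+\eps/h}\,d\lambda .
\]

\begin{lemma}\label{LemVar}
Let $\psi,\psi'$ be $j$-admissible, let $u=\psi-\psi'$, and let $u_Q$ be the mean
of $u$ on $Q$. Then
\[
 \sum_Q\int_Q(u-u_Q)^2\,d\lambda\lesssim\eps\,\bigl(\calE(\psi)+\calE(\psi')\bigr).
\]
\end{lemma}

\begin{proof}
Let $L$ be a segment crossing $Q$ in the $i$th coordinate direction. The set
$L\cap D_j$ is a finite disjoint union of closed intervals $S$, and $u=0$ on the
rest of $L$. On each $S$ the polynomial $\tg$ varies by at most $3\eps$. Markov's
inequality for polynomials gives $|S|\,|\partial_i\tg|\lesssim\eps$ on $S$. Since
also $|S|\le h$,
\[
 |S|\lesssim\frac{\eps}{|\partial_i\tg|+\eps/h}\qquad\text{at every point of }S.
\]
If $L\subset D_j$, let $c$ be the value of $u$ at an endpoint of $L$. Otherwise
let $c=0$. In both cases $u=c$ on $L\setminus D_j$ and, by continuity, at one
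endpoint of each $S$. As $|u-c|\le2$,
\[
 \int_L(u-c)^2\le2\sum_S|S|\int_S|\partial_iu|
 \lesssim\eps\int_L\frac{|\partial_iu|}{|\partial_i\tg|+\eps/h}.
\]
By the Efron--Stein inequality, the variance of $u$ on $Q$ is at most the sum
over $i$ of its average variances on such segments. Integrate over the segments,
sum over $i$ and $Q$, and use $\calE(u)\le\calE(\psi)+\calE(\psi')$.
\end{proof}

The next lemma is standard. It will give a discrete analogue of the weighted
bounds for $W_r$ of Bobkov and Ledoux \cite{BL}.

\begin{lemma}\label{LemMax}
Let $I_j$ be finitely many disjoint intervals of positive length, contained in
bounded intervals $I_j^*$. For $1<p<\infty$,
\[
 \Bigl\|\sum_j\eins_{I_j^*}\Bigr\|_p^p\le C_p\sum_j|I_j^*|^p\,|I_j|^{1-p}.
\]
\end{lemma}

\begin{proof}
Let $w\ge0$ and let $\mathcal Mw$ be its uncentered maximal function. Then
$\int_{I_j^*}w\le(|I_j^*|/|I_j|)\int_{I_j}\mathcal Mw$. Sum over $j$ and apply
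H\"older's inequality and the Hardy--Littlewood inequality in $L_{p/(p-1)}$. The
claim follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThA}]
The cases $s\ge d$ and $r\le1$ are the case $k=1$ of Theorem~\ref{ThB} below,
whose proof is independent of this one. By monotonicity in $r$, that theorem also
gives the lower bound in (iii). So let $1\le s<d$. In Steps 1--5 we show that
$O(m)$ evaluations suffice to obtain
\begin{equation}\label{goal}
 E\,W_r^r(\mu_g,\nu)\lesssim(\eps/m)^{r/2}+\eps^r/m,\qquad r\ge2.
\end{equation}
With $m\asymp n$, the first term dominates for $r\le r^*$ and the second for
$r\ge r^*$. Since $r^*>2$, this and monotonicity in $r$ give the upper bounds in
(iii) and (iv). Step~6 gives the lower bound in (iv).

Let $F$ and $q$ be the distribution function and the quantile function of
$\mu_g$. Put
\[
 I_j=(F(t_j),F(t_{j+1})],\qquad f_j=|I_j|/\eta,\qquad
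 G_j=\int\chi_j\circ g\,d\lambda\in[F(t_j),F(t_{j+1})].
\]

\emph{Step 1: Control variates.}
Choose a $j$-admissible $\psi_j$, depending only on $\tg$, for which
$\calE(\psi_j)$ is at most twice the infimum over all $j$-admissible functions.
Such a function exists. Indeed, if some cell meets both sets on which $\psi$ is
prescribed, it meets both in positive measure, and the infimum is positive by
Poincar\'e's inequality. Otherwise there is an admissible function that is
constant on each cell, and it has $\calE=0$.

Almost everywhere we have
\begin{equation}\label{chain}
 |\partial_i(\chi_j\circ g)|\le\eta^{-1}|\partial_ig|\,\eins(t_j<g<t_{j+1}),
\end{equation}
and $|\partial_ig|\le|\partial_i\tg|+\eps/h$ by \eqref{interp}. Therefore
\begin{equation}\label{energy}
 \calE(\psi_j)\le2\,\calE(\chi_j\circ g)\le2d\,f_j .
\end{equation}

\emph{Step 2: Sampling.}
We take more samples for levels in the tails. Let $\alpha=1-1/d\in(0,1)$ and
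\[
 \kappa_j=\min\{\lambda(\tg\le t_{j+1}+\eps),\ \lambda(\tg\ge t_j-\eps)\},
 \qquad l_j=\lfloor\kappa_j^{-\alpha}\rfloor .
\]
Draw independent points $U_{Q,l}$, $l\ge1$, uniformly from each cell $Q$, and set
\[
 \widehat G_j=\int\psi_j\,d\lambda+\frac1{m\,l_j}\sum_Q\sum_{l\le l_j}
   (\chi_j\circ g-\psi_j)(U_{Q,l}).
\]
If $\kappa_j=0$, then $D_j$ is a null set. We then omit the sum and have
$\widehat G_j=G_j$. In all cases $E\widehat G_j=G_j$. Let
$\Delta_j=|\widehat G_j-G_j|$. Lemma~\ref{LemVar}, \eqref{energy} and
$1/l_j\le2\kappa_j^\alpha$ give
\begin{equation}\label{var}
 E\Delta_j^2\lesssim\eps f_j\kappa_j^\alpha/m .
\end{equation}
The centered summands of $\widehat G_j$ are independent and bounded by
$4\kappa_j^\alpha/m$. Hence Rosenthal's inequality yields
\begin{equation}\label{ros}
 E\Delta_j^r\lesssim(E\Delta_j^2)^{r/2}+(\kappa_j^\alpha/m)^{r-2}E\Delta_j^2 .
\end{equation}

Since $\chi_j\circ g-\psi_j$ vanishes outside $D_j$, the value $g(U_{Q,l})$ is
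needed only if $U_{Q,l}$ lies in some $D_j$ with $0<\kappa_j\le l^{-1/\alpha}$.
Each such $D_j$ lies in a sublevel or superlevel set of $\tg$ of measure at most
$l^{-1/\alpha}$. Sets of either kind are nested, so the union of these $D_j$ has
measure at most $2l^{-1/\alpha}$. The number of evaluations is thus a sum of
independent Bernoulli variables with mean at most $C_1m$, where
$C_1=2\sum_l l^{-1/\alpha}<\infty$. It exceeds $2C_1m$ with probability at most
$e^{-C_1m/3}$. This event can be recognized before evaluating, and if it occurs
we return the law of $\tg(U)$. It contributes at most
$\eps^re^{-C_1m/3}\lesssim\eps^r/m$ to \eqref{goal}. It therefore suffices to
analyze the method without this cutoff.

\emph{Step 3: The surrogate law.}
For $0<z<1$ let
\[
 q_0(z)=t_{-K}+\eta\,\#\{j:\widehat G_j<z\}.
\]
Let $\widetilde q$ be the quantile function of $\tg(U)$, and let $\widehat q(z)$
be the point of $[\widetilde q(z)-\eps,\widetilde q(z)+\eps]$ nearest to
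$q_0(z)$. The function $\widehat q$ is nondecreasing. We return the law $\nu$ of
$\widehat q(Z)$, with $Z$ uniform on $(0,1)$. As $|q-\widetilde q|\le\eps$,
\begin{equation}\label{clip}
 W_r(\mu_g,\nu)\le\|\widehat q-q\|_r,\qquad
 |\widehat q-q|\le\min(2\eps,\,|q_0-q|).
\end{equation}

The interval $I_j^*=[F(t_j)-\Delta_j,\,F(t_{j+1})+\Delta_j]$ contains
$\widehat G_j$. Let $z\in I_i$, so that $t_i<q(z)\le t_{i+1}$. If
$z\notin I_j^*$, then $\widehat G_j<z$ holds exactly when $j<i$. Since
$z\in I_i^*$, it follows that
\begin{equation}\label{count}
 |q_0-q|\le\eta\sum_j\eins_{I_j^*}.
\end{equation}
If $f_j=0$, then $\Delta_j=0$ almost surely by \eqref{var}, and $I_j^*$ is a
single point. We discard these indices. For any set $B$ of the remaining ones,
write $T_B=\eta\sum_{j\in B}\eins_{I_j^*}$. Lemma~\ref{LemMax} and
$\sum_j|I_j|=1$ give
\begin{equation}\label{TB}
 \|T_B\|_p^p\lesssim\eta^p+\sum_{j\in B}|I_j|\,(\Delta_j/f_j)^p,
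 \qquad p\in\{2,r\}.
\end{equation}
Put $\overline F=1-F$ and $\tau_j=\min\{F(t_j),\overline F(t_{j+1})\}$. We split
the indices into
\[
 B_1=\{j:\kappa_j\le2\tau_j\},\qquad B_2=\{j:\kappa_j>2\tau_j\}.
\]

\emph{Step 4: The levels in $B_1$.}
The function $\chi_j\circ g$ takes each of the values $0$ and $1$ on a set of
measure at least $\tau_j$. The Sobolev--Poincar\'e inequality on $[0,1]^d$ and
\eqref{chain} give
\[
 \tfrac12\tau_j^\alpha\le\|\chi_j\circ g-G_j\|_{d/(d-1)}
 \lesssim\|\nabla(\chi_j\circ g)\|_1\lesssim f_j .
\]
So $\kappa_j^\alpha\lesssim f_j$ for $j\in B_1$. By \eqref{var} and \eqref{ros},
\[
 E(\Delta_j/f_j)^r\lesssim(\eps/m)^{r/2}+m^{2-r}\,\eps/m\lesssim(\eps/m)^{r/2}.
\]
The last step uses $m\eps\ge1$, which holds because $s<d$. Now \eqref{TB} yields
$E\|T_{B_1}\|_r^r\lesssim(\eps/m)^{r/2}$.

\emph{Step 5: The levels in $B_2$.}
By \eqref{interp}, $\kappa_j\le F(t_j+4\eps)$ and
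$\kappa_j\le\overline F(t_{j+1}-4\eps)$. For $j\in B_2$, one of $F(t_j)$ and
$\overline F(t_{j+1})$ is less than $\kappa_j/2$. Hence
\[
 (1-2^{-\alpha})\kappa_j^\alpha\le
 \bigl[F(t_j+4\eps)^\alpha-F(t_j)^\alpha\bigr]+
 \bigl[\overline F(t_{j+1}-4\eps)^\alpha-\overline F(t_{j+1})^\alpha\bigr].
\]
Both brackets are nonnegative for every $j$. Since $4\eps/\eta$ is an integer,
the sum of each over all $j$ telescopes to at most $4\eps/\eta$. Thus
$\sum_{j\in B_2}\eta\kappa_j^\alpha\lesssim\eps$, and \eqref{var} and \eqref{TB}
give
\[
 E\|T_{B_2}\|_2^2\lesssim\eta^2+\frac\eps m\sum_{j\in B_2}\eta\kappa_j^\alpha
 \lesssim\frac{\eps^2}m .
\]
By \eqref{clip} and \eqref{count},
$|\widehat q-q|\le T_{B_1}+\min(2\eps,T_{B_2})$ almost everywhere. Since
$\min(2\eps,T_{B_2})^r\le(2\eps)^{r-2}T_{B_2}^2$, we obtain \eqref{goal}.

\emph{Step 6: The lower bound in (iv).}
Fix a smooth function $\varphi\ne0$ with $0\le\varphi\le1/8$ and support in
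$[1/3,2/3]^d$. For a cube $Q$ let $\varphi_Q$ be $\varphi$ composed with the
natural affine map of $Q$ onto $[0,1]^d$. Take a grid with $2n\le m\lesssim n$
cells, and run any method on the zero function. Some cell $Q$ receives no point
in its interior with probability at least $1/2$. On this event the method returns
the same law for $0$ and for $g=ch^s\varphi_Q$, which lies in $\calH$ for a small
constant $c>0$. Since $W_r(\mu_0,\mu_g)=\|g\|_r\asymp n^{-s/d-1/r}$, the triangle
inequality completes the proof.
\end{proof}

\section{Optimal rates for random fields}

\subsection{Preliminaries}

Now let the outcome be a random field on $k$ sites, for instance an image with
$k$ pixels. Thus $g:[0,1]^d\to\R^k$ has all components in $\calH$, and one run
returns the whole vector. We define $W_r$ and $R_n(r)$ as before, with the
Euclidean norm. We interpolate componentwise and enlarge $C_0$ so that
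\eqref{interp} remains valid.

Randomization helps in computing a mean because the unobserved errors of
different cells cancel. For the law, two errors can cancel only if their cells
have nearly the same output. The hardest simulators are therefore constant on
many small cubes, with as many well separated values as smoothness permits. Such
functions go back to Whitney's example of a function with an interval of critical
values \cite{Wh}; see also \cite{Ka,Yo}. For $k=1$ our threshold $s=d$ is that of
the Morse--Sard theorem. We need a version of these examples in which the flat
cubes keep a fixed share of the volume.

\subsection{When interpolation can be improved}

\begin{theorem}\label{ThB}
Let $s\ge1$, $k\ge1$, $0<r<\infty$, and put
\[
 \rho_n=n^{-s/d}\,\bigl(n^{1-sk/d}\bigr)^{-1/\max(k,2r)} .
\]
\begin{itemize}
\item[(i)] The minimax error of deterministic methods has order $n^{-s/d}$.
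\item[(ii)] If $sk>d$, then $R_n(r)\asymp n^{-s/d}$. If $sk=d$, then
 $n^{-s/d}(\log n)^{-s}\lesssim R_n(r)\lesssim n^{-s/d}$.
\item[(iii)] If $sk<d$, then $R_n(r)\lesssim\rho_n$, with an additional factor
 $(\log n)^{1/r}$ if $r=k/2$.
\item[(iv)] If $sk<d$ and $r\le\max(1,k/2)$, then $R_n(r)\gtrsim\rho_n$.
\end{itemize}
\end{theorem}

So for every $r$, interpolation can be beaten by a power of $n$ if and only if
$sk<d$. For $k>2r$ and $sk\ne d$ we obtain
\[
 R_n(r)\asymp\min\{n^{-s/d},\,n^{-1/k}\}.
\]
These are the rates of the interpolant alone and of the raw data alone. In this
range, no way of combining real and simulated data has a smaller worst-case order
than the better of its two ingredients.

Two questions are left open. We do not determine the logarithmic factors at
$sk=d$ and $r=k/2$. For $k\ge2$, $sk<d$ and $r>k/2$, we do not claim that the
bound in (iii) is sharp.

\section{Applications to surrogate models: Networks and kriging}

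The lower bounds allow any design and any fitting procedure. They therefore apply
to neural networks of any size and to kriging with any sequential sampling
criterion. The upper bounds show what can be added to such models.

\vskip0.2cm\noindent
\textbf{Neural networks}

Let $k=1$ and $s<d$, and let $f$ be a trained network with $|f-g|\le\eps'$.
Compute $\widehat q$ as in Section~2.3 from $n$ further runs. Let $q_f$ be the
quantile function of $f(U)$, and let $Z$ be the rank of $f(U)$ in its own
distribution, with ties broken at random. Then $Z$ is uniform and $q_f(Z)=f(U)$
almost surely. The recalibrated output $Y_n=\widehat q(Z)$ has law $\nu$, so it
attains the optimal rate for all $r\ge1$ at once. It also remains a good
predictor at the given input, since by \eqref{clip}
\[
 |Y_n-g(U)|\le|\widehat q(Z)-q(Z)|+|q(Z)-q_f(Z)|+|f(U)-g(U)|\le2\eps+2\eps' .
\]

\vskip0.2cm\noindent
\textbf{Kriging in reliability analysis}

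In reliability analysis, kriging is used as a surrogate for a performance
function $g$, see \cite{DSD}. Often $g$ increases strictly in one input, such as
a material strength. This excludes flat pieces, and the threshold $s=d$ then
disappears. For $d\ge2$ the following rate beats that of every deterministic
method over $\calH$, however large $s$ is.

\begin{theorem}\label{ThC}
Let $k=1$ and $s\ge1$. Over the class of all $g\in\calH$ with
$\partial_1g\ge1/4$ a.e., the minimax error for $r=1$ has order
$n^{-s/d-1/2+1/(2d)}$.
\end{theorem}

\subsection{Proofs}

\begin{lemma}\label{LemStair}
Let $0=a_0\le a_1\le\dots\le a_J$ be integers with $a_i-a_{i-1}\le d$, and put
\[
 \Gamma=\sum_{i=1}^J2^{a_i/(ks)-i},\qquad \delta=c\,(2^{-J}/\Gamma)^s,
\]
where $c=c(s,d,k)>0$ is small enough. There are $M=2^{dJ}$ disjoint cubes
$Q\subset[0,1]^d$ of side $2^{-J-1}$ and a function $g_0$ such that:
\begin{itemize}
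\item[(a)] $g_0$ is constant on each $Q$. These constants are $V=2^{a_J}$
 distinct points of $\delta\Z^k$, each taken on $M/V$ cubes.
\item[(b)] For all signs $\omega_Q=\pm1$, the components of
 $g_\omega=g_0+\delta\sum_Q\omega_Q\varphi_Q\,e_1$ belong to $\calH$.
\end{itemize}
Here $e_1,\dots,e_k$ is the standard basis and $\varphi_Q$ is as in Step~6 above.
\end{lemma}

\begin{proof}
Place $2^J$ intervals of length $2^{-J-1}$ from left to right, numbered
$z=0,\dots,2^J-1$. Let $z_i$ be the $i$th binary digit of $z$ from the right. If
the step from $z-1$ to $z$ changes exactly the last $i$ digits, leave a gap of
length
\[
 w_i=2^{a_i/(ks)}\,2^{-J-1}/\Gamma
\]
between the two intervals. There are $2^{J-i}$ such gaps, and
$\sum_i2^{J-i}w_i=1/2$. So the intervals and gaps fill $[0,1]$. The cubes $Q$ are
the products of $d$ of the intervals.

For $1\le i\le J$ and $1\le l\le d$ let $b=a_{i-1}+l-1$, and put
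\[
 v_{i,l}=\delta\,2^{\lfloor b/k\rfloor}e_{1+(b\bmod k)}\quad\text{if }b<a_i,
 \qquad v_{i,l}=0\quad\text{otherwise}.
\]
Let $\gamma_l:[0,1]\to\R^k$ equal $\sum_iz_iv_{i,l}$ on the interval numbered
$z$. Across each gap, join the two adjacent values by a rescaled copy of a fixed
smooth monotone step whose derivatives all vanish at both ends. Set
$g_0(x)=\sum_l\gamma_l(x_l)$.

Each $b\in\{0,\dots,a_J-1\}$ gives exactly one nonzero $v_{i,l}$. By uniqueness
of binary expansions, the subset sums of these $a_J$ vectors are distinct. The
other $dJ-a_J$ digits do not affect the value. This proves (a).

Across a gap of type $i$, the function $\gamma_l$ changes by at most
\[
 \delta\sum_{b<a_i}2^{b/k}\lesssim\delta\,2^{a_i/k}\lesssim c\,w_i^s,
\]
with implied constants independent of $c$. Likewise
$|\gamma_l|\lesssim cw_J^s\le c$. On this gap the $p$th derivative is
$O(cw_i^{s-p})$ for $1\le p\le s_0+1$. If $s=1$, then $\gamma_l$ has Lipschitz
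constant $O(c)$. If $s>1$, its derivatives up to order $s_0$ are $O(c)$, and the
derivative of order $s_0$ has $\sigma$-H\"older constant $O(c)$ on each gap. This
derivative is continuous and vanishes off the gaps, so the same bound holds on
$[0,1]$. Finally $\Gamma\ge1/2$, so $\delta\lesssim c2^{-Js}$, and the sum of the
disjointly supported bumps also has H\"older norm $O(c)$. Taking $c$ small proves
(b).
\end{proof}

\begin{lemma}\label{LemLow}
In the setting of Lemma~\ref{LemStair}, let $0<r\le1$. If $M\ge2n$, then
$R_n(r)^r\gtrsim\delta^r\sqrt{V/M}$. If $V\ge2n$, then $R_n(r)\gtrsim\delta$.
\end{lemma}

\begin{proof}
We use random signs, as in \cite{Ba}. Fix a smooth $\theta:\R^k\to\R$ with support
in $\{|x|<1/4\}$ and $\theta(x)=x_1$ for $|x|\le1/8$. For each of the $V$ values
$y$ put $\theta_y(x)=\delta^r\theta((x-y)/\delta)$. These functions have disjoint
supports. Any sum $\sum_y\pm\theta_y$ is thus $O(\delta^r)$ and has Lipschitz
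constant $O(\delta^{r-1})$, so it has $r$-H\"older constant $O(1)$. Therefore
\begin{equation}\label{dual}
 W_r^r(\mu,\nu)\gtrsim\sum_y\Bigl|\int\theta_y\,d\mu-\int\theta_y\,d\nu\Bigr| .
\end{equation}
On a cube with value $y$ we have
$\theta_y\circ g_\omega=\delta^r\omega_Q\varphi_Q$. On the other cubes
$\theta_y\circ g_\omega=0$, and off the cubes $g_\omega=g_0$. Hence
\begin{equation}\label{lin}
 \int\theta_y\,d\mu_{g_\omega}
 =c_y+\frac{c'\delta^r}{M}\sum_{Q:\,g_0|_Q=y}\omega_Q,
\end{equation}
where $c'=2^{-d}\int\varphi$ and $c_y$ does not depend on $\omega$.

Let $M\ge2n$ and choose the signs independently and fairly. Whenever the method
evaluates in $Q$, reveal $\omega_Q$ to it. Given its random numbers and the
revealed signs, $\nu$ is fixed and the other signs are still independent and
fair. Let $n_y\le M/V$ be the number of unrevealed signs belonging to $y$, so
that $\sum_yn_y\ge M/2$. If $S_y$ is their sum, symmetry and Khintchine's
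inequality give $E|t+S_y|\ge E|S_y|\gtrsim\sqrt{n_y}$ for every constant $t$. By
\eqref{dual} and \eqref{lin}, the conditional mean of $W_r^r$ is at least a
constant times
\[
 \frac{\delta^r}M\sum_y\sqrt{n_y}\ \ge\ \frac{\delta^r}M\sqrt{\frac VM}\sum_yn_y
 \ \ge\ \frac{\delta^r}2\sqrt{\frac VM}.
\]
The worst-case error is at least the average one, which proves the first claim.

If $V\ge2n$, give all cubes with the same value one common sign, independently and
fairly for different values. At least $V/2$ of these signs stay unrevealed. Each
contributes at least $c'\delta^r/V$ to the conditional mean of the sum in
\eqref{dual}. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThB}]
The law of $\tg(U)$, with $m\asymp n$, gives the upper bounds in (i) and (ii).
For the lower bound in (i), run the method on the zero function and take a grid
with $2n\le m\lesssim n$ cells. Let $g$ be the sum of $ch^s\varphi_Qe_1$ over the
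cells whose interiors were not visited. The method returns the same law for $0$
and $g$, while $W_r(\mu_0,\mu_g)=\|g\|_r\asymp n^{-s/d}$.

For the lower bounds in (ii), take $a_i=di$ and the least $J$ with $2^{dJ}\ge2n$.
Then $V=M\ge2n$. We have $\Gamma\asymp1$ if $sk>d$, and $\Gamma=J\asymp\log n$ if
$sk=d$. Apply the second claim of Lemma~\ref{LemLow} with $\min(r,1)$ in place of
$r$, and use monotonicity in $r$.

For (iii) we stratify by the output of the interpolant, an idea used in
\cite{CGI}. Partition $\R^k$ into cubes of side $\eps$, and consider those
preimages $D$ under $\tg$ that have volume $v_D>0$. Their number $N$ satisfies
$N\lesssim\eps^{-k}\le m$. Evaluate $g$ at $\lceil mv_D\rceil$ independent
uniform points of each $D$, which takes $O(m)$ runs. Let $\nu_D$ be the empirical
law of these values, and return $\nu=\sum_Dv_D\nu_D$. The set $g(D)$ has diameter
$O(\eps)$. Put $\beta=\min(r/k,1/2)$. Coupling within each stratum, \eqref{FG}
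and H\"older's inequality give
\[
 E\,W_r^r(\mu_g,\nu)\lesssim\eps^r\sum_Dv_D(mv_D)^{-\beta}
 \le\eps^r(N/m)^\beta\lesssim\eps^r(m\eps^k)^{-\beta},
\]
with an additional factor $\log m$ if $r=k/2$. For $m\asymp n$ the right side has
order $\rho_n^r$.

For (iv) take $a_i=\max\{0,\ \lfloor ksJ\rfloor-d(J-i)\}$. Since $ks<d$, we have
$a_0=0$ and
\[
 2^{a_i/(ks)-i}\le2^{-i}+2^{-(d/(ks)-1)(J-i)} .
\]
So $\Gamma\asymp1$, $\delta\asymp2^{-Js}$ and $V\asymp2^{ksJ}$. If $r\le k/2$,
take the least $J$ with $V\ge2n$. The second claim of Lemma~\ref{LemLow} and
monotonicity give $R_n(r)\gtrsim\delta\asymp n^{-1/k}=\rho_n$. If $k/2<r\le1$,
take the least $J$ with $M\ge2n$. Then $\delta\asymp n^{-s/d}$ and
$M/V\asymp n^{1-sk/d}$, and the first claim gives $R_n(r)\gtrsim\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThC}]
The upper bound uses multilevel sampling, as in \cite{HS,GNR}. Let $m\asymp n$,
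$h_i=2^{-i}h$ and $J=\lceil\log_2m\rceil$. Let $\tg_i$ be the interpolant on the
grid of side $h_i$, and $F_i$ the distribution function of $\tg_i(U)$. For a cell
$Q$ of side $h_i$ and $U_Q$ uniform on $Q$, put
\[
 H_Q(t)=P(\tg_{i+1}(U_Q)\le t)-P(\tg_i(U_Q)\le t).
\]
This function is determined by $O(1)$ runs, and its average over $Q$ is
$F_{i+1}-F_i$. By \eqref{interp}, $\|H_Q\|_1\lesssim h_i^s$. Since
$\partial_1g\ge1/4$,
\[
 |H_Q(t)|\le P(|g(U_Q)-t|\le C_0h_i^s)\lesssim h_i^{s-1}.
\]
Hence $\|H_Q\|_2^2\lesssim h_i^{2s-1}$. For $0\le i<J$, average $H_Q$ over
$\lceil m2^{-i/2}\rceil$ independent uniformly chosen cells of side $h_i$, and
add these averages to $F_0$. This takes $O(m)$ runs. The result $\widehat F$ has
mean $F_J$, and
\[
 E\|\widehat F-F_J\|_2^2\lesssim\sum_i\frac{h_i^{2s-1}2^{i/2}}m
 \lesssim\frac{h^{2s-1}}m,\qquad \|F_J-F\|_1\lesssim(h/m)^s .
\]
Return the law $\nu$ of $-1+\lambda\{t\in[-1,1]:\widehat F(t)<Z\}$, with $Z$
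uniform on $(0,1)$. The same expression with $F$ in place of $\widehat F$ equals
$q(Z)$. Fubini's theorem therefore gives
\[
 E\,W_1(\mu_g,\nu)\le E\int_{-1}^1|\widehat F-F|\,dt\lesssim h^{s-1/2}m^{-1/2},
\]
which is the asserted order.

For the lower bound take a grid with $2n\le m\lesssim n$ cells, and let
$g_\omega(x)=x_1/2+ch^s\sum_Q\omega_Q\varphi_Q(x)$. For small $c$ these functions
lie in the class. Group the cells by the value $y$ of $x_1/2$ at their centers.
There are $1/h$ groups of equal size, and their values are spaced by $h/2$. On the
support of $\varphi_Q$ we have $|g_\omega-y|\le h/12+ch/8\le h/8$. The functions
$\theta_y(t)=h\theta((t-y)/h)$ have disjoint supports and satisfy \eqref{dual}
with $r=1$. They also satisfy \eqref{lin}, with the sum taken over the group of
$y$ and with coefficient $ch^sm^{-1}\int\varphi$. The first part of the proof of
Lemma~\ref{LemLow}, with $M=m$ and $V=1/h$, now gives the lower bound
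$h^s(hm)^{-1/2}$, up to a constant.
\end{proof}

\end{document}
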